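# Erasable Specifications: A Dichotomy for Exact Controller Synthesis with Disturbance

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines for which specifications controller synthesis under disturbance can be solved exactly, without a robustness margin. The systems considered are discrete-time, semialgebraic, fully observed, and *input-dominant*: the control can cancel the last disturbance and still move a little in any direction. An ω-regular specification is called *erasable* if infinitely many letters can be erased online from every trace so that violations remain violations. This property is shown to be decidable and to be the exact dividing line. If a specification is erasable, then the set of states from which it can be enforced is computable for every such system, in any dimension. Otherwise, the existence of a controller is undecidable already for $x^+=x+u+w$ with polyhedral data, in a dimension that depends only on the specification. For example, synthesis is decidable for one request–response pair and undecidable for two pairs whose regions may overlap. Lastly, the paper identifies the largest decidable fragment of next-free linear temporal logic that contains a patrol task and is closed under conjunction, disjunction, and renaming.

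*Key words:* Controller synthesis; Disturbances; Linear temporal logic; Decidability; Abstraction.

## 1 Introduction

*Formal synthesis* computes a controller from a model and a specification, which is often written in *Linear Temporal Logic* (LTL, Baier and Katoen 2008). A synthesis method is *exact* if it terminates and correctly reports whether a controller exists. Exact methods are standard for finite models. For models with continuous states and disturbances, the usual approach is to replace the model by a finite *abstraction*, and exactness then depends on the abstraction.

Finite bisimulations give exact methods for controllable linear systems without disturbance and with suitably chosen regions (Tabuada and Pappas, 2006). Other equivalences of finite index ensure the termination of symbolic game algorithms (de Alfaro et al., 2001) and solve o-minimal hybrid reachability games with strong resets (Bouyer et al., 2010). For LTL without the next operator (LTL$_{\setminus\circ}$), Mohajerani et al. (2021) obtain coarser quotients by ignoring *stutter steps*. Krook et al. (2022) extend this to systems with disturbance through *robust stutter bisimulation*. Their method is exact whenever its partition refinement terminates, as it does for their example of a robot $x^+=x+u+w$. Termination is guaranteed only for finite systems.

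Other work relaxes the question. Pola and Tabuada (2009) construct approximate abstractions. Liu (2018) shows that synthesis for nonlinear systems is decidable up to an arbitrarily small gap in the disturbance bound, and Li et al. (2021) describe the completeness of LTL synthesis for continuous-state systems as an open question. Bhave et al. (2014) decide whether a multi-mode system with uncertain rates can approach a target arbitrarily closely. Heim and Dimitrova (2024) accelerate the fixpoint iterations of general infinite-state games, without a guarantee of termination.

This paper addresses the exact problem for the class of *input-dominant* semialgebraic systems, which contains the robot of Krook et al. (2022) as well as nonlinear systems of any dimension. It classifies every ω-regular specification, and in particular every LTL formula, as decidable or undecidable for this class. The test is a finite game that does not involve the dynamics. The algorithm for the decidable case needs no finite quotient, and in the undecidable case no algorithm can always produce an exact finite abstraction.

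The classification rests on one observation. The controller of an input-dominant system can move its nominal position anywhere within a connected set, but while it does so the disturbance adds letters to the trace. Stutter invariance covers the case where the added letters repeat the current label. Near the boundary between two regions they need not do so. Erasability turns out to be exactly the tolerance to added letters that is required.

Several ingredients are classical. The use of connected components comes from motion planning (Schwartz and Sharir, 1983), and the algorithm is a form of acceleration in the spirit of Heim and Dimitrova (2024). Encoding counters by powers of $1/2$ is standard for hybrid automata (Henzinger et al., 1998). The contribution is the criterion and the proof that it is both sufficient and necessary.

Section 2 fixes the notation and Section 3 states the problem. Section 4 defines erasability and states the dichotomy, whose two halves are developed in Sections 5 and 6. Section 7 classifies families of formulas, Section 8 returns to robot navigation, and Section 9 concludes. The longer proofs are collected in the appendix.

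## 2 Preliminaries

### 2.1 Transition systems

It is convenient to describe a control action by the point at which it aims.

**Definition 1.** A *transition system* over a finite alphabet $\Gamma$ is a tuple $G=\langle X,C,A,B,L\rangle$ where

- $X$ is a set of *states* and $C$ is a set of *aims*;
- $A(x)\subseteq C$ is the set of aims *available* in state $x$;
- $B(c)\subseteq X$ is the nonempty set of *outcomes* of aim $c$;
- $L\colon X\to\Gamma$ labels the states.

In state $x$, the controller picks $c\in A(x)$ and the disturbance picks the next state from $B(c)$. A difference equation

$$x^+=f(x,u)+w,\qquad u\in U,\quad w\in W,\tag{1}$$

whose state must remain in a workspace $X$, is represented by

$$C=\{c\mid c+W\subseteq X\},\qquad A(x)=f(x,U)\cap C,\qquad B(c)=c+W.\tag{2}$$

For $a\in\Gamma$ and $Y\subseteq C$, let

$$B_a(c)=\{x\in B(c)\mid L(x)=a\},\qquad \mathrm{Av}(Y)=\{x\in X\mid A(x)\cap Y\ne\emptyset\}.$$

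A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities with rational coefficients. The system $G$ is semialgebraic if $X$, $C$, the graphs of $A$ and $B$, and the sets $L^{-1}(a)$ are. Semialgebraic sets are effectively closed under first-order definitions, and their equality is decidable. Each has finitely many connected components, which are semialgebraic and computable (Basu et al., 2006).

### 2.2 Specifications

A *specification* is an ω-regular set $\Phi\subseteq\Gamma^\omega$. It is recognised by a deterministic parity automaton with a finite state set $Q$, an initial state $q^\circ$, successors $qa$, and transition priorities $p(q,a)\in\{0,\dots,d\}$. A word is accepted if the least priority that occurs infinitely often is even.

An LTL formula defines a specification over an alphabet $\Gamma\subseteq 2^{AP}$, where $\Gamma=2^{AP}$ unless stated otherwise. Specifications in LTL$_{\setminus\circ}$ are *stutter invariant*: repeating each letter a finite number of times does not affect membership (Baier and Katoen, 2008).

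The set of letters that occur infinitely often in $\alpha$ is $\inf(\alpha)$. A *Muller specification* is one in which membership depends only on $\inf(\alpha)$. The *residual* of $\Phi$ after a finite word $y$ is $y^{-1}\Phi=\{\beta\mid y\beta\in\Phi\}$. The finitely many residuals, with transitions $\Lambda\to a^{-1}\Lambda$, form the *residual automaton*. A *safety specification* contains every word all of whose prefixes have nonempty residuals.

### 2.3 Controllers

A *controller* is a partial function that maps a finite path $x_0\cdots x_k$ to an aim in $A(x_k)$. It *enforces* $\Phi$ from $x_0$ if it is defined on every finite path from $x_0$ that it permits, and every infinite such path has its *trace* $L(x_0)L(x_1)\cdots$ in $\Phi$. The set of states from which some controller enforces $\Phi$ is $\mathcal{EC}_G(\Phi)$.

### 2.4 Games and fixpoints

**Theorem 1** (Büchi and Landweber 1969). *Let two players alternately choose symbols from finite sets, with an ω-regular winning condition. Then one player has a finite-state winning strategy. The winner and such a strategy are computable.*

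A *family* is a tuple $Z=(Z_q)_{q\in Q}$ of subsets of $C$. Families are ordered by componentwise inclusion, and $Z^{<j}$ abbreviates a list of families $Z^0,\dots,Z^{j-1}$. Let $\mathrm{fix}_j$ denote the greatest fixpoint for even $j$ and the least fixpoint for odd $j$. Define

$$\mathrm{Step}(Z^0,\dots,Z^d)_q=\{c\in C\mid B_a(c)\subseteq\mathrm{Av}(Z^{p(q,a)}_{qa})\text{ for all }a\in\Gamma\},$$

$$P_{d+1}=\mathrm{Step},\qquad P_j(Z^{<j})=\mathrm{fix}_j\,Z.\ P_{j+1}(Z^{<j},Z).\tag{3}$$

The fixpoint characterisation of parity games, which holds for arenas of any cardinality, then reads as follows.

**Theorem 2** (Emerson and Jutla 1991; Walukiewicz 2002). *A state $x$ is in $\mathcal{EC}_G(\Phi)$ if and only if $x\in\mathrm{Av}((P_0)_{q^\circ L(x)})$.*

The iterations in (3) may need infinitely many steps, so Theorem 2 does not give an algorithm.

## 3 Exact controller synthesis

The systems considered in this paper allow the controller to repeat its last aim, or to change it slightly, whatever the disturbance has done.

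**Definition 2.** A semialgebraic transition system is *input-dominant* if every aim has a neighbourhood $O$ in $C$ such that $O\subseteq A(x)$ for all $c\in O$ and $x\in B(c)$.

A semialgebraic system of the form (1) is input-dominant if there is $\varepsilon>0$ such that

$$x-W+\varepsilon\mathbb B\subseteq f(x,U)\quad\text{for all }x\in X,\tag{4}$$

where $\mathbb B$ is the unit ball. Indeed, if $x=c+w$ and $|c'-c|\le\varepsilon$, then $c'=x-w+(c'-c)\in f(x,U)$. Condition (4) requires full actuation. It does not require linearity, continuity, convexity, or a bounded workspace.

**Definition 3.** A *polyhedral integrator* is a system (1) with $f(x,u)=x+u$, where $U$ and $W$ are rational convex polytopes with $-W\subseteq\operatorname{int}U$. The workspace $X$ and the sets $L^{-1}(a)$ are finite unions of bounded sets, each defined by finitely many strict or non-strict rational linear inequalities.

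Polyhedral integrators satisfy (4). The following problem is considered separately for each specification $\Phi$.

**Exact Synthesis Problem.** *Given an input-dominant system $G$ and a semialgebraic set $X^\circ$ of initial states, decide whether $X^\circ\subseteq\mathcal{EC}_G(\Phi)$.*

If $W=\{0\}$ in (1), this problem is easy for every LTL$_{\setminus\circ}$ formula. Two states in one connected component of a set $L^{-1}(a)$ can be steered to each other within that component, and the system can also remain there. The finite graph of components therefore has the same traces as $G$ up to stuttering. With disturbance this argument fails, because one aim can have outcomes with different labels.

## 4 Erasable specifications

This section defines the property that decides whether the Exact Synthesis Problem can be solved.

**Definition 4.** A *filter* $F$ reads a word from left to right and *keeps* or *erases* each letter. Each decision depends only on that letter and the letters before it, and the first letter is always kept. The word of kept letters of $\alpha$ is $F[\alpha]$.

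**Definition 5.** A specification $\Phi$ is *erasable* if there is a filter $F$ such that, for every $\alpha\in\Gamma^\omega$,

- **(E1)** $F$ erases infinitely many letters of $\alpha$;
- **(E2)** if $\alpha\notin\Phi$, then $F[\alpha]$ is infinite and $F[\alpha]\notin\Phi$.

Definition 5 describes the *erasure game*. One player, *Writer*, writes $\alpha$ letter by letter. The other, *Eraser*, keeps or erases each letter after the first, and wins if the play satisfies (E1) and (E2). This condition is ω-regular, as it can be checked with two copies of the automaton for $\Phi$, one of which skips the erased letters. By Theorem 1, erasability is decidable, and either there is a finite-state filter or Writer has a finite-state winning strategy.

**Example 1.** Every Muller specification is erasable. The filter erases a letter if it has kept the same letter since its last erasure. It then erases at least one of any $|\Gamma|+1$ consecutive letters, and $\inf(F[\alpha])=\inf(\alpha)$. □

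**Example 2.** The formula

$$\Box(\mathit{req}_1\to\Diamond\mathit{ack}_1)\land\Box(\mathit{req}_2\to\Diamond\mathit{ack}_2)\tag{5}$$

is not erasable. Writer alternates the letters $a=\{\mathit{req}_1,\mathit{ack}_2\}$ and $b=\{\mathit{req}_2,\mathit{ack}_1\}$ until Eraser erases one, as (E1) requires. Suppose it is $b$; the other case is symmetric. Request 2 is now pending in the written word, whereas only request 1 is pending in the kept word. Writer continues with $\{\mathit{ack}_1\}$ forever. The written word violates (5), and the kept word is finite or satisfies (5). Thus (E2) fails. □

The main result of this paper is the following.

**Theorem 3** (Dichotomy). *It is decidable whether an ω-regular specification $\Phi$ is erasable.*

1. *If $\Phi$ is erasable, then for every input-dominant semialgebraic system $G$, the set $\mathcal{EC}_G(\Phi)$ is semialgebraic and computable from $G$ and $\Phi$.*
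2. *If $\Phi$ is not erasable, then there is a dimension $N$ such that it is undecidable, given a polyhedral integrator $G$ in $\mathbb R^N$ and a rational state $x^\circ$, whether $x^\circ\in\mathcal{EC}_G(\Phi)$.*

The two parts follow from Propositions 5 and 6 below. In particular, a specification that is decidable for all polyhedral integrators is decidable for all input-dominant systems.

## 5 Computing the enforceable set

Throughout this section, $\Phi$ is erasable and $G$ is input-dominant. The idea is to accelerate (3) by letting the controller *slide* its aim through a connected set in small steps. The controller runs the automaton only on the letters kept by Eraser, and (E2) transfers acceptance from the kept word to the real trace.

A slide may be arbitrarily long, whereas (E1) only promises isolated erasures. The following game closes this gap. Its marks identify the letters produced during a slide.

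**Definition 6.** The *marked game* is played like the erasure game, except that Writer may mark each letter when writing it. If all but finitely many letters are marked, Eraser wins if and only if finitely many letters are kept. Otherwise, Eraser wins if and only if the play satisfies (E2).

**Proposition 4.** *If $\Phi$ is erasable, then Eraser has a computable finite-state winning strategy in the marked game.*

The proof is in Appendix A. Fix such a strategy, and let $M$ be the set of its memory states that are reachable after the first letter. By taking a product, each $n\in M$ can be assumed to record the automaton state $q(n)$ reached by the kept letters.

Let $na$ be the successor of $n$ on the *marked* letter $a$, and call the edge $n\to na$ *keeping* or *erasing* according to Eraser's decision. No cycle of these edges contains a keeping edge, since Writer would win by repeating that cycle. Hence the largest number $\rho(n)$ of keeping edges on a path from $n$ is finite. Let $R(n)$ be the set of states reachable from $n$ by zero or more erasing edges. If $n'\in R(n)$, then $q(n')=q(n)$, and $\rho(n'a)<\rho(n)$ for every keeping edge $n'\to n'a$.

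**Definition 7.** Let $0\le j\le d$, let $Z^{<j}$ be a list of families, and let $T$ be a target family. For $n\in M$ and $q=q(n)$, the sets $D_n$ and $S_n$ are defined by recursion on $\rho(n)$.

- $D_n$ consists of the aims $c$ such that, for every keeping edge $n'\to n'a$ with $n'\in R(n)$,

$$B_a(c)\subseteq\begin{cases}\mathrm{Av}(Z^{p(q,a)}_{qa}),&\text{if }p(q,a)<j;\\ \mathrm{Av}(S_{n'a}),&\text{if }p(q,a)\ge j.\end{cases}\tag{6}$$

- $S_n$ is the union of the connected components of $D_n$ that meet $T_q$.

The family $\mathrm{Slide}_j(Z^{<j};T)$ has as its $q$-component the intersection of all $S_n$ with $q(n)=q$, where an empty intersection is $C$.

In other words, a slide may pass through $c\in D_n$ because the controller has an answer to every outcome whose label is kept. The answer either leaves level $j$ of the nested fixpoint or starts a slide of smaller rank $\rho$. The target only selects connected components, so $\mathrm{Slide}_j$ takes finitely many values as $T$ varies. This is what makes the following algorithm terminate.

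> **Algorithm 1:** $\mathrm{Solve}_j(Z^{<j})$
>
> 1. If $j=d+1$, return $\mathrm{Step}(Z^{<j})$.
> 2. For all $q$, set $Z_q\gets C$ if $j$ is even, and $Z_q\gets\emptyset$ if $j$ is odd.
> 3. Repeat $Z\gets\mathrm{Slide}_j\big(Z^{<j};\mathrm{Solve}_{j+1}(Z^{<j},Z)\big)$ until $Z$ does not change.
> 4. Return $Z$.

**Proposition 5.** *Let $\Phi$ be erasable and $G$ input-dominant. The call $\mathrm{Solve}_0()$ terminates and returns a semialgebraic family $V_0$, and*

$$\mathcal{EC}_G(\Phi)=\{x\in X\mid x\in\mathrm{Av}((V_0)_{q^\circ L(x)})\}.$$

The proof in Appendix B also constructs a controller from the computed sets.

## 6 Constructing undecidable instances

Now let $\Phi$ not be erasable. Writer has a winning strategy with some number $m$ of states. It writes a first letter $a^\circ$ and enters a state $n^\circ$. In state $n$ it writes $a(n)$, and moves to $k(n)$ if the letter is kept and to $r(n)$ if it is erased. As the strategy is winning, it has the following property.

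- **(W)** In every play with infinitely many erasures, the written word violates $\Phi$, and the kept word is finite or satisfies $\Phi$.

Fix a deterministic two-counter machine, with initial instruction $i^\circ$, for which halting from the counter values $(v,0)$ is undecidable (Minsky, 1967). Its computation is stored in the aim of a polyhedral integrator $G_v$. The controller can corrupt the computation by sliding, but each such step counts as an erasure against Writer's strategy.

The aim holds a *register* $z\in(0,1]^3$. Counter values $v_1,v_2$ are stored as $z_1=2^{-v_1}$ and $z_2=2^{-v_2}$, and $z_3$ is a timer. An increment of counter $\ell$ is the constraint $z'_\ell=z_\ell/2$. A test has two branches, $z'_\ell=z_\ell=1$ for zero and $z'_\ell=2z_\ell$ for a decrement. In each case the other counter is unchanged and $z'_3=2z_3$.

The *control graph* has vertices $(n,i)$, where $n$ is a state of Writer and $i$ is an instruction. Each edge has an *index* $j\in\{0,\dots,m\}$ and a polytope $\Pi\subseteq[0,1]^6$ of permitted pairs $(z,z')$. At a given vertex, let $\hat\jmath=1$ if $j=0$ and $i$ is the halting instruction, and let $\hat\jmath=j$ otherwise. The edges from $(n,i)$ with index $j$ are as follows.

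- If $\hat\jmath=0$, each branch of $i$ gives a *compute edge* to $(k(n),i')$. Here $i'$ is the next instruction on that branch, and $\Pi$ is given by the constraints above.
- If $\hat\jmath\ge1$, there is a *reset edge* to $(k(r^{\hat\jmath}(n)),i^\circ)$. Its polytope is given by $z'_1=2^{-v}$ and $z'_2=1$.

A start vertex $h^\circ$ is added, with one reset edge of index 0 to $(n^\circ,i^\circ)$. The other vertices are then copied so that they record the last edge and the parity of the number of edges taken. The resulting graph has no self-loops or parallel edges. Let $H$ be its vertex set.

The state space is $\mathbb R\times(\mathbb R^4)^H$, of dimension $N=1+4|H|$, which does not depend on $v$. Let $\mathbf e$ be its first unit vector, and let $\iota_h(z)$ be the vector with $(1,z)$ in block $h$ and zeros elsewhere. Partition $[0,1]$ into consecutive intervals $I_0,\dots,I_m$ of equal length. Put

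$$W=[0,1]\,\mathbf e,\qquad x^\circ=\iota_{h^\circ}(1,1,1),\qquad X=\{x^\circ\}\cup\bigcup_{h\ne h^\circ}\big(\iota_h((0,1]^3)+W\big).$$

The label of $x^\circ$ is $a^\circ$. If $h$ is a copy of $(n,i)$ and $\theta\in I_j$, the label of $\iota_h(z)+\theta\mathbf e$ is $a(r^{\hat\jmath}(n))$. Finally, $U$ is the convex hull of $-W+[-\tfrac12,\tfrac12]^N$ and of the polytopes

$$U_{hh'}=\{\iota_{h'}(z')-\iota_h(z)-\theta\mathbf e\mid(z,z')\in\Pi,\ \theta\in\overline{I_j}\},\tag{7}$$

one for each edge $h\to h'$ with index $j$ and polytope $\Pi$.

**Proposition 6.** *The system $G_v$ is a polyhedral integrator, and $x^\circ\in\mathcal{EC}_{G_v}(\Phi)$ if and only if the machine halts from $(v,0)$.*

The proof is in Appendix C. As synthesis is decidable for finite systems, the result limits every abstraction method.

**Corollary 7.** *If $\Phi$ is not erasable, then no algorithm transforms every polyhedral integrator with an initial state into a finite system with the same answer to the synthesis problem for $\Phi$.*

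Formula (5) is in LTL$_{\setminus\circ}$, so its enforceability is preserved by robust stutter bisimulation quotients. The computation of these quotients therefore cannot terminate on all polyhedral integrators.

## 7 Classifying formulas

This section turns the erasure game into explicit conditions. The proofs are in Appendix D. The first class is based on the partially ordered automata of Brzozowski and Fich (1980).

**Definition 8.** A specification is *ordered* if there is a complete deterministic finite automaton, whose only cycles are self-loops, such that membership of $\alpha$ depends only on $\inf(\alpha)$ and the state in which the run on $\alpha$ eventually remains.

Ordered specifications are closed under Boolean operations, by the product construction. For propositional $\psi_i$, they include $\Box\psi_1$, $\psi_1\,\mathcal U\,\psi_2$, $\Box\Diamond\psi_1$, and the sequencing tasks $\Diamond(\psi_1\land\Diamond(\psi_2\land\cdots))$.

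**Proposition 8.** *The following specifications are erasable, and remain so in conjunction with any Muller specification:*

1. *every ordered specification;*
2. *$\bigwedge_i\Box(\mathit{req}_i\to\Diamond\mathit{ack}_i)$, provided that a letter of $\Gamma$ that contains some $\mathit{req}_i$ without $\mathit{ack}_i$ contains no $\mathit{ack}_j$.*

The proviso holds automatically for a single pair. It also holds if the request regions are disjoint from the acknowledgement regions.

The next two results combine a formula with the *patrol task* $\mathsf{Patrol}\equiv\Box\Diamond g\land\Box\Diamond\lnot g$. Here $g$ is a new proposition that may be added to any letter. The task prevents the controller from succeeding by standing still.

**Definition 9.** A transition $\Lambda\to a^{-1}\Lambda$ of a residual automaton is *restrictive* if $\Lambda\not\subseteq a^{-1}\Lambda$.

**Theorem 9.** *Let $\varphi$ be an LTL$_{\setminus\circ}$ safety formula over any alphabet $\Gamma\subseteq2^{AP}$. Then $\varphi\land\mathsf{Patrol}$ is erasable if and only if the residual automaton of $\varphi$ has no cycle consisting of restrictive transitions.*

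Example 2 shows that erasability is not preserved by conjunction. Since requirements are usually assembled from patterns, it is of interest which patterns can be combined freely.

**Theorem 10.** *Let $\varphi$ be an LTL$_{\setminus\circ}$ formula that is not ordered. Then there are copies $\varphi_1,\dots,\varphi_K$ of $\varphi$ over disjoint propositions such that at least one of*

$$(\varphi_1\land\dots\land\varphi_K)\land\mathsf{Patrol},\qquad(\varphi_1\lor\dots\lor\varphi_K)\land\mathsf{Patrol}$$

*is not erasable.*

Together with Theorem 3 and Proposition 8, this gives a unique largest fragment.

**Corollary 11.** *Let $\mathcal F$ be a set of LTL$_{\setminus\circ}$ formulas that contains $\mathsf{Patrol}$ and is closed under conjunction, disjunction, and injective renaming of propositions. The Exact Synthesis Problem is decidable for every formula in $\mathcal F$ if and only if every formula in $\mathcal F$ is ordered. The same holds if the problem is restricted to polyhedral integrators.*

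## 8 Robot navigation example

The robot of Krook et al. (2022) obeys $x^+=x+u+w$ with $U=[-0.6,0.6]^2$ and $W=[-0.3,0.3]^2$, so (4) holds with $\varepsilon=0.3$. It moves in a $6\times5$ rectangle around one convex obstacle and must visit four unit squares in the corners infinitely often. The quotient computed there has twelve classes.

For this specification, an infinite subsequence of a violating word is again violating. Eraser thus wins the marked game by erasing exactly the marked letters. There are no keeping edges, so $D_n=C$, and every set returned by $\mathrm{Slide}_j$ is a union of components of $C$. The passage to the left of the obstacle is too narrow to contain an aim, and the other three passages form a single component. Each corner square contains $c+W$ for its centre $c$. Hence the specification can be enforced exactly from $\mathrm{Av}(C)$, that is, wherever one safe input exists.

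Theorem 3 guarantees an exact answer also when the obstacles are curved, the dimension is raised, or the dynamics are replaced by any semialgebraic dynamics satisfying (4). The effect of changing the specification is shown in Table 1. In its last two rows, the zones $a,b,c$ partition the workspace and $\mathcal W$ is weak until. The first of these rules separates $a$ from $c$ by a buffer zone, and the second imposes one-way traffic.

*Table 1. The Exact Synthesis Problem for input-dominant systems of arbitrary dimension.*

| Specification | Status | Reason |
|---|---|---|
| $(\lnot a\,\mathcal U\,b)\land\Diamond(b\land\Diamond c)\land\Diamond\Box a$ | decidable | ordered |
| $\bigwedge_i\Box\Diamond a_i\to\bigwedge_j\Box\Diamond b_j$ | decidable | ordered |
| $\Box(\mathit{req}\to\Diamond\mathit{ack})\land\mathsf{Patrol}$ | decidable | Prop. 8 |
| (5), request and acknowledgement regions disjoint | decidable | Prop. 8 |
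| (5), arbitrary regions | undecidable | Example 2 |
| $\Box(a\to a\,\mathcal W\,b)\land\Box(c\to c\,\mathcal W\,b)\land\mathsf{Patrol}$ | decidable | Theorem 9 |
| $\Box(a\to a\,\mathcal W\,b)\land\Box(b\to b\,\mathcal W\,c)\land\Box(c\to c\,\mathcal W\,a)\land\mathsf{Patrol}$ | undecidable | Theorem 9 |

## 9 Conclusions

For input-dominant semialgebraic systems, exact synthesis for an ω-regular specification is decidable if and only if the specification is erasable. The test is effective and can be carried out before any model is built. The dividing line is the same for polyhedral integrators as for the whole nonlinear class.

The results concern decidability, and no useful complexity bound is claimed for Algorithm 1. The undecidable instances have a large dimension and a lower-dimensional workspace, and they depend on exact boundaries. They do not conflict with decidability up to a margin. Underactuated systems and measurement noise are not covered, because the controller may then be unable to repeat its aim.

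## A From isolated erasures to long erasures

This appendix shows that Eraser wins the marked game. A cascade of filters produces long runs of erasures, and determinacy then gives one strategy that works for all lengths.

**Proof of Proposition 4.** The winning condition of the marked game is ω-regular. By Theorem 1, it is enough to refute that Writer has a winning strategy with finitely many states, say $m$.

In a play of such a strategy, there are never $m$ consecutive letters that are all marked and erased. Otherwise a state of Writer repeats along them. Eraser could then erase forever, all further letters would be marked, and Eraser would win.

Let $F$ be a filter with $s$ states that satisfies (E1) and (E2). After the first letter, $F$ never keeps $s$ consecutive letters, since a repeated state would yield a word violating (E1). Thus $F$ keeps at most $(1-1/s)t+2$ of the first $t$ letters.

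Let $F^k$ be the cascade of $k$ copies of $F$, each reading the letters kept by the previous one. This is again a filter. It satisfies (E2) by induction on $k$, and it keeps at most $(1-1/s)^kt+2k$ of the first $t$ letters. Choose $k$ with $(1-1/s)^k<1/m$. On every word, $F^k$ then erases $m$ consecutive letters infinitely often.

Let Eraser play $F^k$, ignoring the marks. Each run of $m$ erased letters contains an unmarked letter, so infinitely many letters are unmarked. As (E2) holds, Eraser wins this play, a contradiction. ∎

## B Correctness of the algorithm

This appendix proves Proposition 5 by showing termination, completeness, and soundness in turn.

The operator $\mathrm{Slide}_j$ is monotonic in all arguments. This follows by induction on $\rho(n)$: enlarging the arguments enlarges $D_n$, and a component of the smaller set lies in a component of the larger one. The following monotonic operators are therefore defined for arbitrary families:

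$$V_{d+1}=\mathrm{Step},\qquad V_j(Z^{<j})=\mathrm{fix}_j\,Z.\ \mathrm{Slide}_j\big(Z^{<j};V_{j+1}(Z^{<j},Z)\big).\tag{8}$$

**Lemma B.1.** *For semialgebraic $Z^{<j}$, the call $\mathrm{Solve}_j(Z^{<j})$ terminates and returns $V_j(Z^{<j})$, which is semialgebraic.*

**Proof.** Fix $Z^{<j}$ and let $T$ vary. By induction on $\rho(n)$, the sets $D_n$ and $S_n$ take finitely many values, all semialgebraic. Indeed, (6) defines $D_n$ by a first-order formula from $Z^{<j}$ and sets $S_{n'a}$ of smaller rank, and each value of $D_n$ has finitely many unions of components. For semialgebraic $T$, these sets are computable.

The lemma now follows by downward induction on $j$, the case $j=d+1$ being clear. The iterates in line 3 are computable and form a monotonic sequence in a finite set, so they stabilise. They start from the greatest family for even $j$ and from the least family for odd $j$. Hence their limit is the fixpoint in (8). ∎

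The next lemma shows that no winning aim is lost.

**Lemma B.2.** *$P_j(Z^{<j})\subseteq V_j(Z^{<j})$ for all $j$ and all $Z^{<j}$.*

**Proof.** Call a family $T$ *closed* if $T\subseteq\mathrm{Step}(Z^{<j},T,\dots,T)$. A closed family satisfies

$$T\subseteq\mathrm{Slide}_j(Z^{<j};T).\tag{9}$$

To see this, assume $T_{q(n'')}\subseteq S_{n''}$ for all $n''$ of smaller rank than $n$. Then every $c\in T_{q(n)}$ satisfies (6). So $c\in D_n$, and the component of $c$ meets $T_{q(n)}$, which gives $c\in S_n$.

Unfolding the fixpoints in (3) shows, for every $j$, that

$$P=P_j(Z^{<j})\quad\text{implies}\quad P=\mathrm{Step}(Z^{<j},P,\dots,P).\tag{10}$$

The proof is now by downward induction on $j$, with equality for $j=d+1$. Write $P=P_j(Z^{<j})$ and $V=V_j(Z^{<j})$.

Let $j$ be even. By (10), $P$ is closed. By induction, $P=P_{j+1}(Z^{<j},P)\subseteq V_{j+1}(Z^{<j},P)$. So (9) gives $P\subseteq\mathrm{Slide}_j(Z^{<j};V_{j+1}(Z^{<j},P))$, and $P$ is contained in the greatest fixpoint $V$.

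Let $j$ be odd. Then $P$ is the union of the increasing transfinite sequence with $Y^0=\emptyset$, $Y^{\xi+1}=P_{j+1}(Z^{<j},Y^\xi)$, and unions at limit ordinals. By (10),

$$Y^{\xi+1}=\mathrm{Step}(Z^{<j},Y^\xi,Y^{\xi+1},\dots,Y^{\xi+1}),$$

so $Y^{\xi+1}$ is closed. If $Y^\xi\subseteq V$, then $Y^{\xi+1}\subseteq V_{j+1}(Z^{<j},V)$ by the induction on $j$, and (9) gives

$$Y^{\xi+1}\subseteq\mathrm{Slide}_j\big(Z^{<j};V_{j+1}(Z^{<j},V)\big)=V.$$

Transfinite induction yields $P\subseteq V$. ∎

For soundness, the controller acts as Writer. It passes the label of each visited state to Eraser's strategy and chooses the marks. A *configuration* $(n,c)$ consists of Eraser's current memory and a currently available aim that the controller is about to use. It *lies in* a family $Z$ if $c\in Z_{q(n)}$. The priority of a kept letter is its priority in the run on the kept word.

**Lemma B.3.** *From a configuration in $\mathrm{Slide}_j(Z^{<j};T)$, the controller can ensure that, after finitely many steps, one of the following holds:*

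- *(a) the configuration lies in $T$, and no letter of priority less than $j$ has been kept;*
- *(b) a letter of priority $p<j$ has just been kept, it is the first of priority less than $j$, and the configuration lies in $Z^p$.*

**Proof.** The claim is shown for all $(n,c)$ with $c\in S_n$, by induction on $\rho(n)$. Call two aims of $D_n$ *adjacent* if they lie in a common neighbourhood $O$ from Definition 2. The classes of the equivalence generated by adjacency are open in $D_n$, so each connected component lies within one class. Hence there is a chain $c=c_0,\dots,c_t$ of adjacent aims in $D_n$ with $c_t\in T_{q(n)}$.

The controller uses $c_0,\dots,c_{t-1}$ in turn and marks the resulting letters. By Definition 2, $c_{i+1}$ is available after every outcome of $c_i$. While the letters are erased, the memory stays in $R(n)$. If all are erased, then (a) holds with the aim $c_t$.

Otherwise some letter $a$ is kept at some $n'\in R(n)$, and (6) applies. If its priority $p$ is less than $j$, the controller selects an available aim in $Z^p_{q(n)a}$, and (b) holds. If not, it selects an available aim in $S_{n'a}$, and the inductive assumption applies. ∎

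**Lemma B.4.** *Let $Z^{<j}$ be semialgebraic. From a configuration in $V_j(Z^{<j})$, the controller can ensure one of the following:*

- *(exit) a letter of priority less than $j$ is kept, and after the first such letter, of priority $p$, the configuration lies in $Z^p$;*
- *(stay) no such letter is kept, infinitely many letters are unmarked, and the kept word is finite or in $\Phi$.*

**Proof.** The proof is by downward induction on $j$. For $j=d+1$, the controller repeats its aim, which Definition 2 permits, and leaves the letters unmarked. If no letter is kept, (stay) holds. Otherwise the definition of Step provides an aim for (exit).

Let $j\le d$, and let $Z_{(0)},Z_{(1)},\dots$ be the iterates of Algorithm 1. By Lemma B.1, the configuration lies in some

$$Z_{(i+1)}=\mathrm{Slide}_j\big(Z^{<j};V_{j+1}(Z^{<j},Z_{(i)})\big).$$

For even $j$, take $i$ so large that $Z_{(i)}=Z_{(i+1)}$.

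The controller first applies Lemma B.3. Case (b) gives (exit). In case (a), it continues with the strategy for $V_{j+1}(Z^{<j},Z_{(i)})$. If that strategy stays, or exits with a priority less than $j$, the claim holds. If it exits with priority $j$, then the configuration lies in $Z_{(i)}$, and the controller starts again from there.

For odd $j$, each new start lowers the index, and $Z_{(0)}$ is empty. So there are finitely many new starts. For even $j$, there may be infinitely many. In that case priority $j$ is kept infinitely often and no smaller priority is kept, so the kept word is in $\Phi$. Also, infinitely many letters are unmarked, because a path of marked letters contains only finitely many keeping edges. Thus (stay) holds. ∎

**Proof of Proposition 5.** Termination is Lemma B.1. The inclusion "$\subseteq$" follows from Theorem 2 and Lemma B.2.

Conversely, let $x\in\mathrm{Av}((V_0)_{q^\circ L(x)})$. The first letter $L(x)$ is kept, so the controller can begin in a configuration in $V_0$. For $j=0$, Lemma B.4 must give (stay). Infinitely many letters are unmarked and Eraser wins the marked game, so (E2) holds. The kept word is finite or in $\Phi$, so by (E2) the trace is in $\Phi$. ∎

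## C Proof of undecidability

**Proof of Proposition 6.** All data are bounded and rational, and $-W\subseteq\operatorname{int}U$ by construction. The first coordinate of every state lies in $[0,1]$. So by (2), the aims are exactly the points $\iota_h(z)$ with $h\ne h^\circ$ and $z\in(0,1]^3$. The moves between different vertices are described by the following claim.

*Claim.* Let $h'\ne h$. In the state $x=\iota_h(z)+\theta\mathbf e$, the aim $c'=\iota_{h'}(z')$ is available if and only if there is an edge $h\to h'$ whose polytope contains $(z,z')$ and whose index $j$ satisfies $\theta\in\overline{I_j}$.

Sufficiency is immediate from (7). For necessity, let $\lambda$ be the linear functional that subtracts the first entry of block $h$ from the first entry of block $h'$. Then $\lambda(c'-x)=2$. On $U_{hh'}$, if that edge exists, $\lambda$ equals 2. On every other set in the definition of $U$, it is at most 1. So $c'-x\in U$ implies that the edge exists and, by convexity, that $c'-x\in U_{hh'}$. As $z$, $z'$, and $\theta$ occupy separate coordinates, the claim follows.

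*Suppose the machine halts after $\tau$ steps.* In a state with $\theta\in I_j$, let the controller follow an edge of index $j$. On a reset edge it sets $z'_3=2^{-\tau}$, and on a compute edge it takes the correct branch. After $\tau$ consecutive compute edges the halting instruction is reached, where all edges are resets. So the timer never exceeds 1, the controller is always defined, and every path contains infinitely many resets.

Associate with such a path a play of Writer's strategy. For an outcome in $I_j$ at a copy of $(n,i)$, Eraser erases $\hat\jmath$ letters and keeps the next. The kept letter is $a(r^{\hat\jmath}(n))$, which is the label of the outcome. Writer's next state is $k(r^{\hat\jmath}(n))$, which belongs to the next vertex. Hence the trace is the kept word of this play. It is infinite, and the resets give infinitely many erasures. By (W), the trace is in $\Phi$.

*Suppose the machine does not halt.* Consider any controller that is defined on all paths from $x^\circ$ that it permits. Its first aim follows the reset edge from $h^\circ$. Assume that it has entered a copy of $(n,i)$ and has since chosen $s\ge0$ further aims at the same vertex. The disturbance then picks the midpoint of $I_j$, where $j=0$ if $s=0$, and otherwise $j\in\{1,\dots,m\}$ is such that $r^j(n)=r^s(n)$. Such an index exists because Writer has $m$ states.

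By the claim, a compute edge can only be taken when $s=0$. It is therefore applied to the register with which the vertex was entered. By induction, on entering a vertex, the instruction and the counters are those of the true computation since the last reset. The halting instruction is never reached, so $\hat\jmath=j$ throughout.

Interpret staying at a vertex as erasing the last letter, and leaving it as keeping that letter. The trace is then the written word of a play of Writer's strategy. If there were only finitely many erasures, all steps would eventually follow compute edges. The timer would double forever within $(0,1]$, which is impossible. By (W), the trace violates $\Phi$. ∎

## D Proofs for the classification

The positive results all use the same filter.

**Lemma D.1.** *Let some transitions of a complete deterministic finite automaton be called free, so that every cycle contains a free transition. Let $F$ erase a letter $a$ exactly when $a$ has been kept since the last erasure (or since the start), and the $a$-transition from the state reached by the kept letters is free. Then $F$ satisfies (E1), $F[\alpha]$ is infinite, and $\inf(F[\alpha])=\inf(\alpha)$.*

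**Proof.** Between two erasures of $a$ there is a kept $a$, which gives the last two claims. If there were finitely many erasures, then eventually every letter read would have been kept since the last erasure. The run would then avoid free transitions forever, which is impossible. ∎

As this filter preserves $\inf(\alpha)$, a Muller conjunct needs no further attention. It remains to show in each case that $F[\alpha]\in\Phi$ implies $\alpha\in\Phi$.

**Proof of Proposition 8.** For an ordered specification, let the self-loops be free. The runs on $\alpha$ and $F[\alpha]$ eventually remain in the same state, so the two words agree on membership.

For the response formulas, use the automaton whose state is the set of pending requests, and let a transition be free if it adds no element to this set. By the proviso, every other transition strictly enlarges the set, so every cycle contains a free transition. Let $F[\alpha]$ satisfy the formula, and consider a letter of $\alpha$ containing $\mathit{req}_i$ but not $\mathit{ack}_i$. It is either kept, or erased while $i$ is pending in the kept word. In both cases a later kept letter contains $\mathit{ack}_i$. ∎

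For the negative results, Writer *forces* a word by writing each of its letters repeatedly until it is kept, with $g$ alternately true and false on successive forced letters. If Eraser erases one of these letters forever, the written word violates $\mathsf{Patrol}$ and the kept word is finite, so Writer wins. It can thus be assumed that a forced word is appended to both the written and the kept word, up to stuttering. Both words satisfy $\mathsf{Patrol}$ if infinitely many letters are forced. A tuple of nonempty words, one for each copy of a formula, is forced after padding them to equal length by repeating their last letters.

**Lemma D.2.** *If the residual automaton of an LTL$_{\setminus\circ}$ formula $\psi$ has a cycle of restrictive transitions, then $\psi\land\mathsf{Patrol}$ is not erasable.*

**Proof.** Writer forces a nonempty word leading to the cycle and then follows the cycle until a letter $a$ is erased. If this never happens, (E1) fails. Otherwise, by stutter invariance, the kept word has some residual $\Lambda$ and the written word has the residual $a^{-1}\Lambda$. Writer now forces an infinite word in $\Lambda\setminus a^{-1}\Lambda$. The kept word satisfies $\psi\land\mathsf{Patrol}$ and the written word does not, so (E2) fails. ∎

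**Proof of Theorem 9.** Necessity is Lemma D.2. For sufficiency, apply Lemma D.1 to the residual automaton of $\varphi$, extended to ignore $g$, with the non-restrictive transitions as the free ones.

Let $\Lambda$ and $\Lambda'$ be the residuals after the kept and the written prefix. Then $\Lambda\subseteq\Lambda'$ at all times. A kept letter clearly preserves the inclusion, and an erased letter $a$ gives $\Lambda\subseteq a^{-1}\Lambda\subseteq a^{-1}\Lambda'$. If the kept word satisfies $\varphi$, then $\Lambda$ and hence $\Lambda'$ are never empty. As $\varphi$ is a safety formula, the written word satisfies $\varphi$. ∎

**Proof of Theorem 10.** There are two cases.

*Case 1: the residual automaton of $\varphi$ has a cycle through $K\ge2$ distinct residuals.* These residuals are nonempty. At least one transition of the cycle is restrictive, as otherwise they would all be equal. By stutter invariance, words of equal length lead the $K$ copies to the $K$ different positions on the cycle.

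The residual of $\varphi_1\land\dots\land\varphi_K$ is the product of the residuals of the copies. When all copies follow the cycle together, each step is restrictive for some copy. As the factors are nonempty, it is restrictive for the product. Lemma D.2 applies.

*Case 2: all cycles of the residual automaton are self-loops.* As $\varphi$ is not ordered, there are two words that end up in the same residual $\Lambda$ and have the same set $\Delta$ of recurring letters, of which exactly one satisfies $\varphi$. The letters of $\Delta$ loop on $\Lambda$. Hence membership in $\Psi=\Lambda\cap\Delta^\omega$ does not depend on finite prefixes over $\Delta$.

Let $\eta\colon\Delta^+\to\mathbb S$ be the syntactic morphism of $\Psi$ onto a finite semigroup. By stutter invariance, $\eta(aa)=\eta(a)$ for all letters $a$. The following facts about Green's relations $\mathcal J$ and $\mathcal R$ and about recognition are used (Perrin and Pin, 2004).

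- Every infinite word factorises as $y_0y_1y_2\cdots$, where $y_1,y_2,\dots$ all have the same idempotent image $e$. Membership in $\Psi$ depends only on $\eta(y_0)$ and $e$, and thus here only on $e$. Call this the *verdict* of $e$.
- $\mathcal J$-equivalent idempotents have the form $st$ and $ts$. They therefore have the same verdict.
- If $es$ is not $\mathcal R$-equivalent to $e$, then $es<_{\mathcal J}e$.

Call an element *full* if it is the image of a word containing all letters of $\Delta$. By the choice of $\Delta$, both verdicts occur among full idempotents. Let $f$ be an idempotent in the minimal ideal of $\mathbb S$. Let $e$ be $\mathcal J$-minimal among the full idempotents whose verdict differs from that of $f$. Elements below $e$ are full, so every idempotent strictly below $e$ has the verdict of $f$. Consequently:

(∗) A word with infinitely many disjoint factors whose images are strictly $\mathcal J$-below $e$ has the verdict opposite to that of $e$.

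Indeed, some product $y_i\cdots y_{i'}$ with $i\ge1$ in its factorisation contains such a factor.

Let $E$ be the $\mathcal R$-class of $e$. The edges $s\to s\eta(a)$ within $E$ form a strongly connected graph. For $s\in E$, put

$$\mathrm{Safe}(s)=\{y\in\Delta^+\mid s\eta(y)\in E\}.$$

A word in $\mathrm{Safe}(s)$ can be extended to one that leads from $s$ to $e$. A word outside $\mathrm{Safe}(s)$ has no extension in it.

The sets $\mathrm{Safe}(s)$ are not all equal. To see this, let $\bar e$ be a word with image $e$ that contains all letters. It labels a closed walk at $e$, so each letter is in some set $\mathrm{Safe}(s)$. If these sets were equal, $E$ would be closed under right multiplication. Then $ef\in E$, so $e$ and $f$ would be $\mathcal J$-equivalent and have the same verdict.

Take a closed walk $e=s_0,s_1,\dots,s_K=e$ through all of $E$, with letters $a_1,\dots,a_K$. Since $\mathrm{Safe}$ is not constant on it, it has a step with $\mathrm{Safe}(s_{l-1})\not\subseteq\mathrm{Safe}(s_l)$ and a step with $\mathrm{Safe}(s_l)\not\subseteq\mathrm{Safe}(s_{l-1})$. Fix one *critical* step, of the first kind if $e$ is accepting and of the second kind if $e$ is rejecting.

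Writer first forces a word leading to $\Lambda$ in all $K$ copies and then plays in rounds. In each round, Writer forces $\bar e\,a_1\cdots a_\kappa$ in copy $\kappa$. All copies then continue around the walk together until a letter is erased. If no letter is erased, (E1) fails. At the erasure, each copy is at some step $l$: the kept part of the round has image $s_{l-1}$, and the written part has image $s_l$. The copies are at different steps, so one of them is at the critical step. The round ends as follows.

If $e$ is accepting, Writer forces in each copy a nonempty word $y$ with $s_{l-1}\eta(y)=e$. In the critical copy, $y$ is chosen outside $\mathrm{Safe}(s_l)$. In every copy, each kept round has image $e$, so the kept word satisfies all $\varphi_\kappa$. In the critical copy, the written round has an image strictly below $e$. Some copy is critical infinitely often, and by (∗) its written word violates its formula. Thus Writer wins for the conjunction.

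If $e$ is rejecting, Writer forces in each copy a nonempty word $y$ with $s_l\eta(y)=e$. In the critical copy, $y$ is chosen outside $\mathrm{Safe}(s_{l-1})$. Now each written round has image $e$, so the written word violates all $\varphi_\kappa$. By (∗), the kept word satisfies the formula of a copy that is critical infinitely often. Thus Writer wins for the disjunction. ∎
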